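\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\mathrm{OPT}}

\title{Dynamic Load Balancing on Uniform Machines\\ with Arbitrary Migration Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic load balancing on uniformly related machines, jobs arrive and depart, and the maximum load has to stay close to the current optimum. Each job has its own migration cost, which need not be related to its size. The best known competitive ratio with a constant amortized migration factor is $32$, due to Andrews, Goemans, and Zhang.

We show that, when loads are measured against the standard fractional lower bound, this problem has exactly the same optimal deterministic ratio as the pure online problem, which has neither departures nor migration. Our reduction loses a factor $1+\eps$ in the ratio. Its amortized migration factor is polynomial in $1/\eps$ and independent of the number of machines, the speeds, the sizes, and the costs. Together with the online algorithm of Chen and Xiao, it lowers the competitive ratio from $32$ to $4.858$. We also give a simple $16$-competitive algorithm with non-amortized migration factor $4$, and show that a deterministic ratio below $e$ requires a migration factor polynomial in the number of machines, even for unit costs.
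\end{abstract}

\section{Introduction}

We study load balancing on $m$ uniformly related machines under a sequence of \emph{events}, each of which is the arrival or the departure of a job. A job $j$ reveals a size $p_j>0$ and a migration cost $c_j>0$ when it arrives. Machine $i$ has speed $s_i>0$, and its load is the total size of its jobs divided by $s_i$. After each event, all present jobs have to be assigned to machines. An algorithm is $\alpha$-competitive if its maximum load is then at most $\alpha\Opt$, where $\Opt$ is the optimum for the present jobs.

Every reassignment of $j$ costs $c_j$. The \emph{amortized migration factor} is at most $\beta$ if the total cost paid never exceeds $\beta$ times the total cost of the jobs that have arrived. The \emph{non-amortized migration factor} is at most $\beta$ if the arrival or departure of $j$ triggers reassignments of cost at most $\beta c_j$. The case $c_j=p_j$ is the usual bounded migration model, and the case $c_j=1$ counts moves. In the \emph{pure online} problem, jobs neither depart nor migrate. All algorithms in this paper are deterministic.

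The classical analyses for uniform machines use the \emph{fractional bound} $F\le\Opt$. It is the smallest $T$ for which the job sizes can be split among the machines so that each machine $i$ receives at most $Ts_i$ in total, and only from jobs with $p_j\le Ts_i$. An algorithm is \emph{$\alpha$-competitive against $F$} if its maximum load is always at most $\alpha F$. Such an algorithm is also $\alpha$-competitive.

\paragraph{Literature Review.}
For the pure online problem, Aspnes et al.~\cite{AAFPW} obtained ratio $8$, and Berman et al.~\cite{BCK} obtained roughly $5.828$. Recently, Chen and Xiao~\cite{CX} reached roughly $4.8572$ against $F$ and proved a lower bound of $e$.

For $c_j=p_j$, identical machines admit ratio $1+\eps$ with bounded migration~\cite{SSS,SV}. On uniform machines with these costs, Westbrook~\cite{Wes} achieved $8+\eps$ with departures. Without departures, Maack~\cite{Maa} achieved $8/3+\eps$ with amortized and $4+\eps$ with non-amortized migration. Brinkop et al.~\cite{BFJ} gave approximation schemes with an additional error that depends on the largest job size.

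For arbitrary costs, Andrews et al.~\cite{AGZ} obtained ratio $32$ with amortized factor $79.4$. Maack~\cite{Maa} asked for better ratios in this setting, and we know of no earlier improvement. On unrelated machines, a constant ratio with departures requires polynomially many moves per job~\cite{KLS}.

The closest work in spirit is that of Gupta et al.~\cite{GGKW} on bin packing. They show that dynamic bin packing with arbitrary costs is at least as hard as online bin packing, make one family of online algorithms dynamic, and conjecture a general reduction.

\paragraph{Results.}
Our main result turns any pure online algorithm for uniform machines that is $\alpha$-competitive against $F$ into a dynamic algorithm that is $(1+\eps)\alpha$-competitive against $F$ (Theorem~\ref{thm:main}). The costs are arbitrary, and the amortized migration factor is a polynomial in $1/\eps$ alone. Making it independent of the machines is the main difficulty. We obtain a $4.858$-competitive algorithm whose amortized migration factor is an absolute, though very large, constant.

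The reduction is optimal, because a dynamic algorithm with any finite migration factor yields a pure online algorithm with the same ratio. Hence, the two problems have the same optimal ratio against $F$ (Theorem~\ref{thm:equal}). Against $\Opt$, we prove only that the dynamic problem is at least as hard.

The reduction starts from a coarse schedule, for which we give a new $16$-competitive algorithm with \emph{non-amortized} factor $4$ (Theorem~\ref{thm:base}). This already improves both parameters of~\cite{AGZ}. With unit costs, it moves no job upon an arrival and at most one upon a departure. Finally, even with unit costs, every ratio below $e$ requires a migration factor of $m^{\Omega(1)}$ (Theorem~\ref{thm:unit}).

\section{Algorithmic Framework}

We assume $s_1\ge\dots\ge s_m$ and set $s_{m+1}=0$ and $S_i=s_1+\dots+s_i$. The definition of $F$ implies
\begin{equation}\label{eq:F}
\sum_{j:\,p_j>Fs_i}p_j\le F S_{i-1}\qquad(1\le i\le m+1).
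\end{equation}
Let $\eps$ be smaller than a suitable absolute constant, with $1/\eps$ an integer, and put
\[
W=\eps^{-2},\qquad H=\eps^{-3},\qquad \delta=\eps^{8}.
\]

The framework uses two algorithms. The first is a pure online algorithm $\mathcal A$ that is $\alpha$-competitive against the fractional bound on every nonempty subset of the machines. The second is a dynamic \emph{base algorithm} that is $16$-competitive against $F$ and has a constant amortized migration factor. It is constructed in Section~\ref{sec:base}, independently of the framework.

\paragraph{Ideas and Notation.}
We run $\mathcal A$ on a sequence of placeholders, called \emph{slots}, and store the jobs in these slots. Changing the sequence at some point may move everything behind that point. We therefore combine slots into \emph{batches}, allow some slots to stay empty, and put expensive batches first, in the spirit of the logarithmic method~\cite{BS}. This is affordable if only constantly many relevant batches have about the same cost.

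On uniform machines, however, the number of relevant job sizes and volumes grows with $m$. So we divide the machines into \emph{blocks}, each spanning constantly many scales and running its own copy of $\mathcal A$. To lose only a factor $1+O(\eps)$, neighboring blocks share a long range of scales, over which both jobs and machines pass gradually from one block to the next. This is a smooth relative of the shifting technique~\cite{HM}. The scale of a job is read off from the base algorithm. In particular, we never use a global guess of the optimum, which a single cheap job could change.

We need three tools. The first is taken from~\cite{GGKW}.

\begin{lemma}\label{lem:list}
A changing set of objects with fixed costs can be kept in positions $1,\dots,n$, where $n$ is their current number, as follows. Inserting an object of cost $c$ moves other objects of total cost at most $2c$, and deleting it moves objects of total cost at most $4c$. If all costs are equal, an insertion moves nothing and a deletion moves at most one object.
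\end{lemma}
\begin{proof}
Keep objects with the same value of $\lfloor\log_2c\rfloor$ in a consecutive run, with cheaper runs further back. For an insertion, the first object of each cheaper run moves just behind its run, which frees a position. For a deletion, the last object of the affected run fills the gap, and the last object of each cheaper run moves just in front of its run. One object from each cheaper run costs at most $2c$ in total, and one from the same run costs at most $2c$.
\end{proof}

The second tool is lazy rounding. Let $w\ge0$ be a quantity that starts at $0$ and changes over time. Its \emph{estimate} $\hat w$ starts at $0$ and is reset to $w$ whenever $w\notin[\hat w/2,2\hat w]$. Just before a reset we have $w+\hat w\le3|w-\hat w|$, which gives:

\begin{remark}\label{rem:est}
The sum of the old and new estimates over all resets is at most three times the total variation of $w$.
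\end{remark}

The third tool packs small jobs. A similar statement appears in~\cite{GGKW}, and we include a short proof. The \emph{density class} of $j$ is $d_j=\lfloor\log_2(c_j/p_j)\rfloor$. The \emph{traffic} of a changing set is the total cost of all insertions into it. The traffic also bounds the total cost of all deletions.

\begin{lemma}\label{lem:bundle}
A changing set of jobs of size at most $\eps y$ each, with current total size $V$, can be kept in at most $(1+4\eps)V/y+2$ nonempty bundles of total size at most $y$ each. The total traffic of the bundles is $O(\eps^{-2})$ times the traffic of the set.
\end{lemma}
\begin{proof}
Scale to $y=1$. New jobs are \emph{loose}. Whenever the loose jobs of one density class have total size above $1$, we \emph{seal} some of them, of total size in $(1-\eps,1]$, in a new bundle. When the content of a sealed bundle drops below $1-2\eps$, its jobs become loose again, one at a time. For class $d$, this releases cost at most $2^{d+1}$ after deletions of cost at least $\eps2^d$ from the bundle. Thus, the traffic of the loose set is $O(1/\eps)$ times that of the given set, and the same holds for the sealed bundles. The loose jobs of one class always have total size at most $2$.

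Order the loose jobs by decreasing density class, breaking ties by arrival, and let $x_j$ be the total size of those before $j$. A stored value $x'_j$ is set to $x_j$ when $j$ becomes loose and whenever $|x_j-x'_j|>\eps$. Job $j$ is placed in the unsealed bundle with number $\lfloor x'_j/(1-3\eps)\rfloor$.

For the jobs of one such bundle, the disjoint intervals $[x_j,x_j+p_j)$ lie in an interval of length $1$, so the jobs fit. If the loose jobs have total size $V'$, they use at most $(V'+\eps)/(1-3\eps)+1$ bundles. Hence, there are at most $V/(1-3\eps)+2\le(1+4\eps)V+2$ bundles overall.

When a job $a$ enters or leaves the loose set, it shifts $x_j$ by $p_a$ only for jobs with $d_j\le d_a$. These have total cost at most $\sum_{d\le d_a}2\cdot2^{d+1}\le 8c_a/p_a$. A loose job changes its unsealed bundle only after a total shift of $\eps$. It therefore suffices to charge $8c_a/\eps$ to this update.
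\end{proof}

\paragraph{Groups and Blocks.}
We first split the machines into consecutive \emph{groups} $1,\dots,G$; a related grouping is used in~\cite{IKPS}. The group starting at machine $a$ ends at the last machine $z$ with $s_z\ge s_a/(1+\eps)$ or $S_z\le(1+\eps)S_{a-1}$. Let $\tau_g$ and $\sigma_g$ be the largest and the smallest speed in group $g$. Let $D_g$ be the total speed of groups $1,\dots,g$. We set $\sigma_{G+1}=0$, and $D_g=0$ for $g\le0$. By construction, every group satisfies
\begin{equation}\label{eq:either}
\tau_g\le(1+\eps)\sigma_g\quad\text{or}\quad D_g\le(1+\eps)D_{g-1}.
\end{equation}
For $g<G$, maximality gives $\tau_{g+1}<\tau_g/(1+\eps)$ and $D_{g+1}>(1+\eps)D_{g-1}$. Since $(1+\eps)^{W/2-2}\ge1/\delta$ and $\sigma_{g+1}\ge\tau_{g+2}$, we get
\begin{equation}\label{eq:decay}
D_{g-W}\le\delta D_g,\qquad \sum_{h\le g}D_h\le2WD_g,\qquad \sigma_{g+W}\le\delta\sigma_{g+1}
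\end{equation}
whenever the terms are defined. In particular, $s_1\le D_1\le\delta D_g$ for $g>W$.

For each \emph{block} $b=1,2,\dots$, let
\[
\lambda_b(g)=\max\{0,\,1-|g/H-b|\},
\]
except that $\lambda_1(g)=1$ for $g\le H$. For each $g$, these numbers sum to $1$, and at most two of them are positive. Moreover,
\begin{equation}\label{eq:lip}
|\lambda_b(g)-\lambda_b(h)|\le\eps\qquad\text{if }|g-h|\le W.
\end{equation}

Block $b$ is \emph{near} group $g$ if $|g-bH|\le H+2W$. At most three blocks are near any group. If $g<H-2W$, then only block $1$ is near $g$, and it receives the whole group. Otherwise, each near block in turn takes machines of group $g$ as long as their total speed does not exceed
\[
\frac{\lambda_b(g)+11\eps}{1+33\eps}\,(D_g-D_{g-1}).
\]
These targets sum to at most the total speed of the group, so each is missed by at most $\tau_g$. The machine sets of the blocks are disjoint and never change.

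\paragraph{The Framework.}
After each event, the following steps are brought up to date in order.

\medskip\noindent\emph{Step 1: Homes and layers.}
We simulate the base algorithm and call the machine it uses for a job the \emph{home} of the job. Let $P_{i,d}$ be the total size of the jobs with home $i$ and density class at least $d$, and let $\hat P_{i,d}$ be its estimate. The \emph{layer} of a job $j$ with home $i$ is the smallest integer $k$ with $2\hat P_{i,d_j}\le2^ks_i$. Then:
\begin{itemize}
\item[(L1)] The jobs with home $i$ and layer at most $k$ have total size at most $2^ks_i$.
\item[(L2)] The layer $k$ of every job satisfies $2^k\le128F$.
\end{itemize}
For (L1), let $d$ be the smallest density class among these jobs. Their total size is at most $P_{i,d}\le2\hat P_{i,d}\le2^ks_i$. For (L2), note that $2^ks_i<4\hat P_{i,d_j}\le8P_{i,d_j}\le128Fs_i$.

\medskip\noindent\emph{Step 2: Types and items.}
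Consider a job $j$ of layer $k$ whose home is in group $h$. Its \emph{reach} is the largest group $r\le\min\{h+W,G\}$ with $p_j\le2^k\sigma_r/\eps$. By (L1), we have $p_j\le2^k\tau_h$. If $h$ satisfies the first alternative of \eqref{eq:either}, then $r\ge h$. Otherwise $h\ge2$, and $\tau_h\le\sigma_{h-1}$ gives $r\ge h-1$. So the reach exists, and
\begin{equation}\label{eq:reach}
h-1\le r\le h+W,\qquad D_h\le(1+\eps)D_r.
\end{equation}

The job is \emph{small} if $p_j\le\eps\delta2^k\sigma_r$, and in this case we set $y=\delta2^k\sigma_r$. Otherwise, $y$ is $p_j$ rounded up to a power of $1+\eps$. The \emph{type} of $j$ consists of $(h,k,r,y)$ and the information whether $j$ is small. For fixed $h$ and $k$, there are $(W+2)\cdot O(\eps^{-1}\log\eps^{-1})\le\eps^{-4}$ types. The type of every job satisfies
\begin{equation}\label{eq:y}
y\le(1+\eps)2^k\sigma_r/\eps\qquad\text{and}\qquad y\le2^{k+1}s_1.
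\end{equation}

The small jobs of each type are bundled using Lemma~\ref{lem:bundle}. An \emph{item} is a job that is not small, or a nonempty bundle. The cost of a bundle is the estimate of the total cost of its jobs. A reset of this estimate counts as deleting the item and inserting a new one. If the jobs of a type have total size $V$ and form $n$ items, then
\begin{equation}\label{eq:items}
ny\le(1+4\eps)V+2\delta2^ks_1.
\end{equation}

\medskip\noindent\emph{Step 3: Slots and batches.}
The items of each type are kept in a list using Lemma~\ref{lem:list}. Each position of this list is a \emph{slot} of size $y$. Let $b$ be the first block with $\lambda_b(h)>0$. Position $t$ belongs to block $b$ if $\lfloor\lambda_b(h)t\rfloor>\lfloor\lambda_b(h)(t-1)\rfloor$, and to block $b+1$ otherwise. Thus, any block $b'$ owns at most $\lambda_{b'}(h)t+1$ of the first $t$ positions. The term $+1$ is not needed if $h\le H$ or $\lambda_{b'}(h)=0$.

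We cut the list after each of the positions
\[
\lfloor t\delta2^kD_g/y\rfloor\qquad\text{for }t=1,\dots,\delta^{-2}\text{ and }\max\{1,h-W\}\le g\le h.
\]
For a type with $n\ge1$ items, let $\bar n$ be the first cut position with $\bar n\ge n$. For every $g$ in the above range,
\begin{equation}\label{eq:pad}
ny\le2^kD_g/\delta\quad\Longrightarrow\quad\bar ny\le ny+\delta2^kD_g.
\end{equation}
By (L1) and \eqref{eq:items}, the premise always holds for $g=h$. In particular, $\bar n$ exists.

The cuts divide the positions up to the last cut into segments. A \emph{batch} consists of the slots of one segment that belong to one block. Batches are fixed sets of slots, and only their contents change. A batch is \emph{occupied} if it contains a job. Each block has at most
\[
B=2H\cdot\eps^{-4}\cdot(W+1)\delta^{-2}=O(\eps^{-25})
\]
batches per layer. We fix an order of the batches in which higher layers come first.

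\medskip\noindent\emph{Step 4: The schedule.}
The \emph{weight} of a batch is the total cost of its jobs. The \emph{rank} of an occupied batch is $\lfloor\log_2\hat w\rfloor$, where $\hat w$ is the estimate of its weight. Let $L=\lceil\log_2(128/\eps)\rceil$. In each block and for each rank, the first $BL$ occupied batches are \emph{live}, and any others are \emph{parked}.

Each block lists its live batches by decreasing rank, breaking ties by the fixed order. It presents all their slots, including the empty ones, to $\mathcal A$ on its own machines. A job in a live batch runs where $\mathcal A$ places its slot. A job in a parked batch runs at its home.

\paragraph{First Results.}
We first bound the load of the parked jobs and the amount of migration.

\begin{lemma}\label{lem:park}
Jobs in parked batches add at most $\eps F$ to the load of any machine.
\end{lemma}
\begin{proof}
If a batch of layer $k$ is parked, its block has more than $BL$ occupied batches of layer at least $k$. One of them has layer at least $k+L$, so (L2) gives $2^k\le\eps F$. Now apply (L1).
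\end{proof}

\begin{lemma}\label{lem:cost}
The amortized migration factor of the framework is $O(\eps^{-2}BL)=O(\eps^{-28})$.
\end{lemma}
\begin{proof}
Let $Z$ be the total cost of the jobs that have arrived. Changes of homes have total cost $O(Z)$. A reset of $\hat P_{i,d}$ affects the layers of jobs whose total cost is at most $2^{d+1}$ times the new estimate. A job $j$ entering or leaving home $i$ adds at most $p_j$ to the variation of $P_{i,d}$ for each $d\le d_j$. By Remark~\ref{rem:est}, it suffices to charge it $3p_j\sum_{d\le d_j}2^{d+1}\le12c_j$. Hence, the types have total traffic $O(Z)$.

By Lemma~\ref{lem:bundle} and Remark~\ref{rem:est}, the bundles and the lists of items have total traffic $O(\eps^{-2}Z)$. The jobs in an item cost at most twice as much as the item. So, by Lemma~\ref{lem:list}, jobs entering or leaving slots have total cost $O(\eps^{-2}Z)$. This also bounds the total variation of all batch weights.

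It remains to count jobs that migrate in an event although they keep their home and their slot. This happens only in blocks in which the estimate of some batch weight is reset. In such a block, let $\rho$ be the largest old or new rank of a batch with a reset. Batches of rank above $\rho$ keep their status, and the live ones form an unchanged prefix of the input of $\mathcal A$. Since $\mathcal A$ is online and deterministic, their slots do not move.

Each job in question therefore lies in a batch that is live with rank at most $\rho$ before or after the event. The total cost of these jobs is at most $2BL\sum_{\rho'\le\rho}2^{\rho'+2}=16BL\cdot2^\rho$. As $2^\rho$ is at most one of the estimates involved in a reset, Remark~\ref{rem:est} completes the proof.
\end{proof}

\begin{remark}\label{rem:time}
For fixed $\eps$, the framework can be run in polynomial time if $\mathcal A$ can, at the price of another factor $1+\eps$ in the ratio.
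\end{remark}
To see this, discard all machines slower than $\eps s_1/m$. Moving their fractional load to machine $1$ shows that $F$ grows by a factor of at most $1+\eps$. Afterwards, a batch has at most $D_G/(\eps\delta^2\sigma_G)\le m^2/(\eps\delta)^2$ slots. Only occupied batches are needed, and each estimate can be computed from the history.

\section{Results}

We first supply the base algorithm, then bound the loads in the framework, and finally turn to lower bounds.

\subsection{Non-amortized Approach}\label{sec:base}

The base algorithm treats jobs of different sizes independently. A \emph{size class} consists of the jobs with size in $(\frac34y,y]$, where $y$ is a power of $\frac43$. Each class is kept in a list using Lemma~\ref{lem:list}, and the machine of a job depends only on its position in this list.

For a single class, it would be natural to distribute the positions by D'Hondt's apportionment rule. Applied to all classes, this can overload the fast machines, so we limit the number of positions that a machine receives. Let $f(i)$ be the first index with $S_{f(i)}\ge2S_i$, or $m+1$ if there is none. A \emph{seat} is a pair $(i,k)$ of a machine and a positive integer with $s_i/k\ge s_{f(i)}$. Its \emph{value} is $s_i/k$. Machine $m$ has infinitely many seats. We enumerate all seats by non-increasing value, with smaller machine indices first in case of ties. In every size class, the job in position $t$ runs on the machine of the $t$-th seat.

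\begin{lemma}\label{lem:seat}
If $(i,k)$ is among the first $n$ seats, then $k\le4ns_i/S_i$.
\end{lemma}
\begin{proof}
Let $v=s_i/k$, and let $z$ be the maximum of $i$ and the number of machines faster than $v$. The machines $a\le z$ with $S_a>S_z/2$ have total speed at least $S_z/2\ge S_i/2$. Each of them has $f(a)>z$ and hence $s_{f(a)}\le v$. So all its pairs $(a,k')$ with $s_a/k'\ge v$ are seats.

If $a\le i$, then $s_a\ge v$, and $\lfloor s_a/v\rfloor$ of its seats come no later than $(i,k)$. If $a>i$, then $s_a>v$, and $\lceil s_a/v\rceil-1$ of them do. In both cases, this number is at least $s_a/(2v)$. Summing over $a$ gives $n\ge S_i/(4v)$.
\end{proof}

\begin{lemma}
Every machine has load at most $16F$.
\end{lemma}
\begin{proof}
Fix a machine $i$ and let $w=s_{f(i)}$. First consider the classes with $\frac34y\ge Fw$. By \eqref{eq:F}, their jobs have total size at most $FS_{f(i)-1}\le2FS_i$. By Lemma~\ref{lem:seat}, a class with $n$ jobs of total size $V$ adds at most $4ny/S_i\le\frac{16}3V/S_i$ to the load of $i$. Together, these classes add at most $\frac{32}3F$.

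Other classes exist only if $w>0$, and they have $y<\frac43Fw$. Machine $i$ has at most $s_i/w$ seats, so each such class adds at most $y/w$. The resulting geometric series is at most $4\cdot\frac43F=\frac{16}3F$.
\end{proof}

An event changes only one list. Lemma~\ref{lem:list} therefore gives the first result:

\begin{theorem}\label{thm:base}
For arbitrary costs, there is a polynomial-time dynamic algorithm that is $16$-competitive against $F$, with non-amortized migration factor $4$ and amortized migration factor $6$. For unit costs, it moves no job upon an arrival and at most one upon a departure.
\end{theorem}

\subsection{Amortized Approach}

We return to the framework and show that no block has a fractional bound much larger than $F$. Fix the state after an event with at least one job present, and let $T=(1+\eps)F$. We have
\begin{equation}\label{eq:hall}
\sum_{j:\,p_j>T\sigma_{g+1}}p_j\le TD_g\qquad(0\le g\le G).
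\end{equation}
For $g=G$, this follows directly from \eqref{eq:F}. For $g<G$, apply \eqref{eq:either} to group $g+1$. In the first case, the jobs in question are larger than $F\tau_{g+1}$ and have total size at most $FD_g$. In the second case, their total size is at most $FD_{g+1}\le TD_g$.

We call a type \emph{$g$-large} if it contains a job and $y>(1+\eps)T\sigma_{g+1}$. The next lemma shows that rounding and bundling nearly preserve \eqref{eq:hall}.

\begin{lemma}\label{lem:large}
Let $0\le g\le G$. Every $g$-large type has $h\le g+W$. The jobs of all $g$-large types have total size at most $(1+2\eps)TD_g$. In particular, no type is $0$-large.
\end{lemma}
\begin{proof}
If $h>g+W$, then $r\ge g+W$ by \eqref{eq:reach}. So \eqref{eq:y}, (L2), and \eqref{eq:decay} give $y\le256F\delta\sigma_{g+1}/\eps\le T\sigma_{g+1}$, and the type is not $g$-large.

By \eqref{eq:hall}, it remains to bound the jobs $j$ of $g$-large types with $p_j\le T\sigma_{g+1}$. Such a job is small, and it exists only if $g<G$. Since $y=\delta2^k\sigma_r$ and $\delta2^k\le T$, we have $\sigma_r>\sigma_{g+1}$ and thus $r\le g$.

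If $r=h+W$, then $h\le g-W$. By the guarantee of the base algorithm, all such jobs have total size at most $16FD_{g-W}\le16\delta TD_g$.

Otherwise, the maximality of $r$ gives $p_j>2^k\sigma_{r+1}/\eps\ge2^k\sigma_{g+1}/\eps$, so $2^k<\eps T$. Moreover, $D_h\le(1+\eps)D_g$ by \eqref{eq:reach}. By (L1), all such jobs have total size at most $\eps(1+\eps)TD_g$. The two bounds sum to at most $2\eps TD_g$.
\end{proof}

Let $U_b(g)$ be the total size of the slots of $g$-large types in occupied batches of block $b$. Let $K_b(g)$ be the total speed of the machines of block $b$ in groups $1,\dots,g$. We compare these two quantities.

\begin{lemma}\label{lem:demand}
For $1\le g\le G$, we have $U_b(g)\le(\lambda_b(g)+9\eps)TD_g$.
\end{lemma}
\begin{proof}
Consider a $g$-large type with $n$ items and total job size $V$, and let $D=D_{\min\{g,h\}}$. We first show that
\[
\bar ny\le ny+2\delta2^kD.
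\]
If $D_h\le2D_g$, this follows from \eqref{eq:pad} for group $h$. Otherwise, we have $h-W\le g<h$ by Lemma~\ref{lem:large}, and $r>g$ by \eqref{eq:reach}. Then \eqref{eq:y} yields $T\sigma_{g+1}<2^k\sigma_{g+1}/\eps$, so $T<2^k/\eps$. Now Lemma~\ref{lem:large} and \eqref{eq:items} give $ny\le3\cdot2^kD_g/\eps\le2^kD_g/\delta$. Hence, \eqref{eq:pad} applies for group $g$.

The occupied batches of this type lie within the first $\bar n$ positions. Block $b$ owns at most $\lambda_b(h)\bar n$ of these, plus possibly one if $h>H$. In that case $\min\{g,h\}>W$, so the additional slot has size $y\le2^{k+1}s_1\le2\delta2^kD$. Using \eqref{eq:items} and $s_1\le D$, the type contributes at most
\[
(1+4\eps)\lambda_b(h)V+6\delta2^kD_{\min\{g,h\}}
\]
to $U_b(g)$.

We sum the second term over all $g$-large types. By (L2), the values $2^k$ of the layers in use sum to at most $256F$. By \eqref{eq:decay}, we have $\sum_{h\le g+W}D_{\min\{g,h\}}\le3WD_g$. The sum is therefore at most
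\[
6\delta\cdot\eps^{-4}\cdot256F\cdot3WD_g=4608\eps^2FD_g\le\eps TD_g.
\]

For the first term, the jobs with $h<g-W$ have total size at most $16\delta TD_g$. All other $g$-large types have $|h-g|\le W$, so \eqref{eq:lip} applies. With Lemma~\ref{lem:large}, we conclude
\[
\frac{U_b(g)}{TD_g}\le(1+4\eps)\bigl((\lambda_b(g)+\eps)(1+2\eps)+16\delta\bigr)+\eps\le\lambda_b(g)+9\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:supply}
If $1\le g\le G$ and $|g-bH|\le H+W$, then $(1+33\eps)K_b(g)\ge(\lambda_b(g)+9\eps)D_g$.
\end{lemma}
\begin{proof}
If $g<H-2W$, then $b=1$ and $K_b(g)=D_g$. Otherwise $g>W$. Block $b$ is near each of the $W$ groups $h$ with $g-W<h\le g$. In each of them, it falls short of its target by at most $s_1\le\delta D_g$. By \eqref{eq:lip} and \eqref{eq:decay},
\[
(1+33\eps)K_b(g)\ge(\lambda_b(g)+10\eps)(1-\delta)D_g-2W\delta D_g\ge(\lambda_b(g)+9\eps)D_g.\qedhere
\]
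\end{proof}

\begin{lemma}\label{lem:block}
The slots in the occupied batches of a block have fractional bound at most $T^*=(1+33\eps)T$ on the machines of that block. In particular, a block with an occupied batch has a machine.
\end{lemma}
\begin{proof}
We claim that $U_b(g)\le T^*K_b(g)$ for all $1\le g\le G$. For $|g-bH|\le H+W$, this follows from Lemmas~\ref{lem:demand} and~\ref{lem:supply}. If $g<(b-1)H-W$, then every $g$-large type has $h<(b-1)H$ and thus $\lambda_b(h)=0$. Hence, $U_b(g)=0$.

Finally, let $g>g^*=(b+1)H+W$. All types with slots in block $b$ have $h\le g^*-W$. By \eqref{eq:items} and \eqref{eq:pad}, each satisfies $\bar ny\le(1+4\eps)V+3\delta2^kD_h$. Their jobs have total size at most $16FD_{g^*-W}$. Summing the second term as in Lemma~\ref{lem:demand} and applying Lemma~\ref{lem:supply} to $g^*$, we get
\[
U_b(g)\le32FD_{g^*-W}\le32\delta FD_{g^*}\le9\eps TD_{g^*}\le T^*K_b(g^*)\le T^*K_b(g).
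\]
This proves the claim.

Now assign the slots fractionally in order of non-increasing size, giving machine $i$ capacity $T^*s_i$. No type is $0$-large, so for each slot there is a $g\ge1$ with
\[
(1+\eps)T\sigma_{g+1}<y\le(1+\eps)T\sigma_g.
\]
The slot may use all machines of the block in groups $1,\dots,g$. Together with its predecessors, it has total size at most $U_b(g)\le T^*K_b(g)$, so enough capacity is left on these machines.
\end{proof}

The input of each copy of $\mathcal A$ is a subset of the slots in Lemma~\ref{lem:block}, and different copies use different machines. With Lemma~\ref{lem:park}, every load is at most
\[
\alpha(1+33\eps)(1+\eps)F+\eps F\le(1+36\eps)\alpha F.
\]
Rescaling $\eps$ and using Lemma~\ref{lem:cost} and Remark~\ref{rem:time}, we arrive at the main result:

\begin{theorem}\label{thm:main}
Suppose that a deterministic pure online algorithm $\mathcal A$ is $\alpha$-competitive against the fractional bound on every nonempty subset of the machines. For each $\eps\in(0,1]$, there is a deterministic dynamic algorithm for arbitrary costs that is $(1+\eps)\alpha$-competitive against $F$ and has amortized migration factor $O(\eps^{-28})$. The hidden constant is absolute. For fixed $\eps$, the algorithm runs in polynomial time if $\mathcal A$ does.
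\end{theorem}

Chen and Xiao~\cite[Lemmas 2.1 and 3.3, Theorem 3.1]{CX} give a deterministic polynomial-time online algorithm whose maximum load is at most $\alpha_0F$ for every choice of speeds, where
\[
\alpha_0=\frac{3+\sqrt5}{2}\,e^{(\sqrt5-1)/2}<4.8572.
\]

\begin{corollary}
For arbitrary costs, there is a polynomial-time $4.858$-competitive dynamic algorithm on uniform machines whose amortized migration factor is an absolute constant.
\end{corollary}

\subsection{Lower Bounds}

The converse of Theorem~\ref{thm:main} adapts an idea that Gupta et al.~\cite{GGKW} used for bin packing. If costs drop quickly and continuations are repeated often, an algorithm cannot keep moving earlier jobs in response to later ones.

\begin{lemma}\label{lem:converse}
Fix the speeds. If a dynamic algorithm for arbitrary costs is $\alpha$-competitive and has a finite amortized migration factor $\beta$, then there is an $\alpha$-competitive pure online algorithm. The same holds for competitiveness against $F$.
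\end{lemma}
\begin{proof}
First restrict the online inputs to at most $n$ jobs with sizes in a finite set $Y$. Let $R$ be a large integer. We define event sequences $E_n,\dots,E_0$, where $E_n$ is empty and $E_{t-1}$ consists of $R$ \emph{rounds}. In a round, the following happens for each $y\in Y$: a job of size $y$ and cost $(R|Y|)^{-t}$ arrives, $E_t$ is played, and the job departs. We say that this job has depth $t$. In $E_0$, the jobs of each depth have total cost $1$. So jobs of depth $t$ migrate at most $\beta n(R|Y|)^t$ times in total.

Select one round of $E_0$ uniformly at random. For each $y_1\in Y$, it contains one job $j(y_1)$ of depth $1$ and size $y_1$. Select a random round of the copy of $E_1$ played during the lifetime of this job. It contains jobs $j(y_1,y_2)$, and we continue in the same way.

For fixed $y_1,\dots,y_t$ with $1\le t<n$, the job $j(y_1,\dots,y_t)$ and its selected round are uniformly distributed over $R^{t+1}$ possibilities. Hence, the job migrates during this round with probability at most $\beta n|Y|^t/R$. For large $R$, a union bound gives a selection in which no selected job migrates during its selected round.

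On input $y_1,\dots,y_t$, the online algorithm places the last job where $j(y_1,\dots,y_t)$ is at the start of its selected round, or directly after its arrival if $t=n$. At that moment, the present jobs are exactly $j(y_1),\dots,j(y_1,\dots,y_t)$, and all of them are on the machines chosen by the online algorithm. The guarantee therefore carries over.

To remove the restriction, view an online algorithm as a map from finite size sequences to machines. These maps form a compact product space. The guarantee for one input depends on finitely many coordinates and is thus a closed condition. We have shown that any finitely many of these conditions can be met together, so all of them can.
\end{proof}

Let $\alpha_F$ be the infimum of the ratios against $F$ that pure online algorithms can achieve for all speed vectors. By~\cite{CX}, we have $e\le\alpha_F\le\alpha_0$. Theorem~\ref{thm:main} and Lemma~\ref{lem:converse} yield:

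\begin{theorem}\label{thm:equal}
Consider deterministic dynamic algorithms for arbitrary speeds and costs, measured against $F$. Every ratio above $\alpha_F$ is achievable with a constant amortized migration factor. No ratio below $\alpha_F$ is achievable with a finite factor, even if the factor may depend on the machines.
\end{theorem}

Lemma~\ref{lem:converse} uses very different costs. The barrier of $e$, however, is already present for unit costs. We use the pattern behind the lower bounds of $e$ in~\cite{BFN,CX} and separate the scales so that later jobs are too few to pay for moving earlier ones.

Fix $\alpha<e$. Choose $\rho>1$ close to $1$, and then an integer $N$, such that
\begin{equation}\label{eq:choice}
\alpha\,\frac{(N-1)(\rho-1)+\rho}{e\ln\rho}<N-1.
\end{equation}
Let $q$ be a large integer and $R=q^2$. The asymptotic notation below refers to $q\to\infty$. For $k=1,\dots,N$, \emph{level} $k$ consists of $qR^{N-k}$ machines of equal speed. The speeds are chosen so that levels $k,\dots,N$ have total speed $\rho^{-k}$. \emph{Wave} $k$ consists of $R^{N-k+1}$ equal jobs of total size $1$, each with cost $1$.

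\begin{lemma}
For large $q$, every $\alpha$-competitive algorithm for unit costs on these machines has amortized migration factor $\beta\ge R/(2N^2)$.
\end{lemma}
\begin{proof}
A job of wave $i$ causes load $O(1/q)$ on levels $i,\dots,N$ and load $\Omega(q)$ on lower levels. Let $T_k=\rho^{k+1}/(e\ln\rho)$. From $ex\le e^x$, we get $k-i+1\le T_k\rho^{-i}$ for $i\le k$. We can therefore schedule waves $k,k-1,\dots,1$ in this order, always placing a job of wave $i$ on a machine of level at least $i$ with load below $T_k$. So these waves have optimum at most $T_k+O(1/q)$. In particular, when all $N$ waves are present, the algorithm keeps each wave $i$ on levels $i,\dots,N$.

Define $E_k$ as follows: wave $k$ arrives, $E_{k+1}$ is played $R$ times if $k<N$, and wave $k$ departs. The sequence $E_1$ contains $R^{k-1}$ copies of $E_k$ and has $NR^N$ arrivals. Select a copy of $E_N$ uniformly at random, together with the copies of $E_1,\dots,E_{N-1}$ containing it. For $k<N$, the expected total size of the jobs of wave $k$ that migrate during the selected copy of $E_{k+1}$ is at most
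\[
\beta NR^N\cdot R^{-(N-k+1)}/R^k=\beta N/R.
\]
Fix a selection for which these sizes sum to at most $\beta N^2/R$.

For $k<N$, let $t_k$ be the start of the selected copy of $E_{k+1}$. Let $t_N$ be the time at which the selected wave $N$ has arrived. At time $t_k$, exactly waves $1,\dots,k$ are present. Suppose that a job of wave $i$ is on level $k\ge i$ at time $t_N$ and has not migrated since $t_i$. Then it was already on level $k$ at time $t_k$. Bounding the content of each level $k$ at time $t_k$ gives
\[
N-\frac{\beta N^2}{R}\le\alpha\sum_{k<N}T_k(\rho^{-k}-\rho^{-k-1})+\alpha T_N\rho^{-N}+O(1/q).
\]
By \eqref{eq:choice}, the right-hand side is at most $N-1/2$ for large $q$.
\end{proof}

Since $m\le R^N$, we obtain the last result:

\begin{theorem}\label{thm:unit}
For each $\alpha<e$, there is a $\kappa>0$ such that, for infinitely many $m$ and suitable speeds, every deterministic $\alpha$-competitive dynamic algorithm has amortized migration factor at least $m^\kappa$, even for unit costs.
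\end{theorem}

\section{Conclusion}

By Theorem~\ref{thm:main}, any better deterministic online bound against $F$ carries over to departures and arbitrary costs. We do not know whether the same is true, with a factor independent of $m$, for algorithms whose analysis needs the integral optimum. The obstacle is that a few empty slots barely change $F$ but may double $\Opt$. We have made no attempt to optimize the polynomial in Theorem~\ref{thm:main}, and a direct algorithm might need far less migration. It also remains open how far the non-amortized ratio of $16$ can be lowered, and where between $e$ and $4.858$ the best ratio for unit costs and a constant amortized factor lies.

\end{document}
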